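# THE SMALLEST STENCIL THAT IDENTIFIES THE HYPERPARAMETERS OF A NEAREST-NEIGHBOR GAUSSIAN MARKOV RANDOM FIELD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized method of moments (GMM) estimators for a Gaussian Markov random field (GMRF) metamodel simulate a pattern of solutions, or stencil, around each design point. We ask how few solutions a fixed stencil can contain if it is to identify the hyperparameters of the stationary nearest-neighbor GMRF on $\mathbb Z^d$. If conditional correlations may vanish, the answer is $d+1$. If they are positive and their sum stays any fixed distance below $1/2$, we show that the answer is exactly $\lceil(1+\sqrt{1+8d})/2\rceil$, or about $\sqrt{2d}$. Removing that margin costs at most one more solution, and none unless $d$ is a triangular number. We also determine the statistical price of a small stencil. For conditional correlations in $[1/(60d),1/(30d)]$ and any stencil size $m$ between this minimum and $d/2$, a fixed relative accuracy requires $d^{\Theta(d/m)}$ independent copies of the stencil, and this many suffice.

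## 1 INTRODUCTION

GMRFs serve as metamodels in discrete optimization via simulation, where they guide the choice of the next solution to simulate (Salemi et al. 2019). On a $d$-dimensional lattice, the usual model has a mean, a conditional precision, and one conditional correlation for each coordinate. These hyperparameters must be estimated before the search starts.

Song and Dong (2018) estimate them by GMM. Their full-GMM simulates $1+3d/2+3d^2/2$ solutions around each design point, and their slim-GMM draws $1+4d$ of these solutions by a randomized rule. They prove consistency for a stationary field, assuming that the moment conditions identify the hyperparameters. This leaves open how far a stencil can be reduced. *Our aim is to find the least number of solutions whose joint distribution determines the hyperparameters.* The question concerns one fixed set of solutions, so the answer is also the size of the smallest design with an identifiable likelihood.

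The best earlier bound that we know is $d+1$, attained by a solution and one neighbor along each axis. It follows from the classical fact that the covariances at the interacting lags determine a GMRF (Dempster 1972, Künsch 1981). One might expect this bound to be optimal, since fewer solutions lie in a hyperplane. Counting equations, however, only requires $\binom m2\ge d$ for a stencil of $m$ solutions. We prove that this count is attained, with global identification, when the conditional correlations are positive and satisfy the diagonal dominance margin of Song and Dong (2018). For $d=100$, the minimum is 15 solutions.

If the correlation were a known monotone function of a weighted Euclidean distance, the question would reduce to linear algebra; see Keshavarz et al. (2016) for identification conditions in such models. The GMRF does not have this form. General results for analytic models (Sontag 2002) use about twice as many measurements as parameters and choose them generically, whereas our lags are the integer differences of a single set. The GMRF covariance is a lattice Green function, whose decay is studied by Michta and Slade (2022) and Liu and Slade (2026). We borrow the Bessel integral approach of the former. Identification requires estimates of the gradient with respect to the hyperparameters, uniform over all anisotropies, and we derive these below.

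Section 2 describes the model. Section 3 finds the minimal stencil size and gives an explicit stencil that is larger by a factor of about $\sqrt2$. Section 4 treats consistency, and Section 5 the number of design points that a small stencil needs.

## 2 PARAMETERIZATION OF THE STATIONARY FIELD

Let $\Theta$ be the set of $(\boldsymbol\theta,\beta)$ with $\beta\in\mathbb R$, $\theta_0>0$, $\theta_1,\dots,\theta_d\ge0$ and $\sum_{\ell=1}^d\theta_\ell<1/2$. For $0<\delta<1/2$, let $\Theta_\delta$ be the subset on which $\sum_{\ell=1}^d\theta_\ell\le1/2-\delta$. We call a hyperparameter *positive* if all $\theta_\ell>0$, and write $\Theta^+$ and $\Theta_\delta^+$ for the positive parts of these sets. Throughout, $\ell$ ranges over $1,\dots,d$, $|\cdot|$ is the $\ell_1$ norm, and $\mathbf 1$ is the vector of ones.

The Gaussian field $\mathbb Y$ on $\mathbb Z^d$ has mean $\beta$. Its precision matrix has $\theta_0$ on the diagonal, $-\theta_0\theta_\ell$ between solutions that differ by $\pm\mathbf e_\ell$, and zeros elsewhere. Put
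$$q_\ell=2\theta_0\theta_\ell,\qquad \kappa=\theta_0-\sum_\ell q_\ell,\qquad D(\omega)=\kappa+\sum_\ell q_\ell(1-\cos\omega_\ell).$$
Since $1/D=\int_0^\infty e^{-tD}dt$, the covariance at lag $h$ is
$$C(h)=\int_{[-\pi,\pi]^d}\frac{\cos(h\cdot\omega)}{D(\omega)}\frac{d\omega}{(2\pi)^d}=\int_0^\infty e^{-\kappa t}\prod_\ell p_{|h_\ell|}(q_\ell t)\,dt, \tag{1}$$
where $p_j(z)=e^{-z}I_j(z)$ and $I_j$ is the modified Bessel function. Only the absolute values of the coordinates of $h$ matter, so we take $h\ge0$. If $\theta_\ell=0$ and $h_\ell\ne0$, then $C(h)=0$. For a positive hyperparameter, every $C(h)$ is positive, and we let $T$ denote a random variable with density proportional to the last integrand in (1).

Define
$$\psi_j(z)=z\frac{d}{dz}\log\big(\sqrt z\,p_j(z)\big),\qquad \Psi(y,z)=\sqrt{y^2+z^2}-z=\frac{y^2}{\sqrt{y^2+z^2}+z}.$$
The function $\Psi$ is homogeneous of degree one, and for $c\ge1$,
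$$\Psi(y,z)\le\Psi(cy,z)\le c^2\Psi(y,z),\qquad \Psi(y,z)/c\le\Psi(y,cz)\le\Psi(y,z). \tag{2}$$
We use the following inequality of Amos (1974); see also Segura (2023, Theorem 1):
$$zI_{j-1}(z)/I_j(z)>j-\tfrac12+\sqrt{(j-\tfrac12)^2+z^2},\qquad j\ge1,\ z>0. \tag{3}$$
The next lemma collects standard consequences.

**Lemma 1.** *For $j\ge1$, $\psi_j$ is strictly decreasing and $\Psi(j-\frac12,z)<\psi_j(z)<\Psi(j+\frac12,z)$. The upper bound also holds for $j=0$. In particular, $\psi_j(z)=(1+O(1/j))\Psi(j,z)$ uniformly in $z>0$.*

*Proof.* The bounds follow from (3) and $zI_j'/I_j=zI_{j-1}/I_j-j=zI_{j+1}/I_j+j$. Bessel's equation gives $z\psi_j'=j^2-(\psi_j-\frac12)^2-2z\psi_j$. Hence $z\psi_j''=-2\psi_j<0$ wherever $\psi_j'=0$. As $\psi_j'(0)=-1$, the derivative cannot have a first zero. □

## 3 IDENTIFYING STENCILS FOR GMRF

A *stencil* is a finite set $\mathscr S\subset\mathbb Z^d$. It *identifies* $K\subset\Theta$ if distinct points of $K$ give distinct distributions of $\mathbb Y(\mathscr S)$. Let $m^*(K)$ be the least size of such a stencil, and let
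$$m_d=\min\Big\{m:\binom m2\ge d\Big\}=\Big\lceil\frac{1+\sqrt{1+8d}}2\Big\rceil .$$

**Theorem 1** For every $d\ge1$ and $0<\delta<1/2$:

(i) $m^*(\Theta_\delta^+)=m_d$.

(ii) $m_d\le m^*(\Theta^+)\le m_{d+1}$. Thus $m^*(\Theta^+)=m_d$ whenever $d$ is not a triangular number.

(iii) $m^*(\Theta_\delta)=m^*(\Theta)=d+1$.

The stencils constructed for (i) and (ii) also distinguish every positive hyperparameter from every point of $\Theta\setminus\Theta^+$.

The main work is in the upper bounds of (i) and (ii), which occupy Sections 3.2 and 3.3.

### 3.1 Lower Bounds and the Star Stencil

For fixed $\beta$, the distribution on $m$ solutions is determined by $1+\binom m2$ continuous functions of $\boldsymbol\theta$. By invariance of domain, these can be jointly injective on an open subset of $\mathbb R^{d+1}$ only if $\binom m2\ge d$. This gives the lower bounds in (i) and (ii).

For (iii), suppose that no two solutions of $\mathscr S$ differ by a multiple of $\mathbf e_\ell$. Set all conditional correlations except $\theta_\ell$ to zero. Then $\mathbb Y(\mathscr S)$ has i.i.d. entries, and a change in $\theta_\ell$ can be offset by a change in $\theta_0$. An identifying stencil therefore contains a pair parallel to each axis. These $d$ pairs have linearly independent differences, so they form a forest, which has at least $d+1$ vertices.

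Conversely, consider the star $\{0,\mathbf e_1,\dots,\mathbf e_d\}$. If $D$ and $D'$ give the same covariances at these lags, then
$$0=\int(D-D')\Big(\frac1{D'}-\frac1D\Big)d\omega=\int\frac{(D-D')^2}{DD'}\,d\omega,$$
so $D=D'$. This classical argument completes (iii). It also proves (i) and (ii) for $d\le2$, where $m_d=d+1$. In Sections 3.2 and 3.3 we assume $d\ge3$.

### 3.2 Covariances near the Diagonal

We introduce coordinates in which the log-covariance is nearly linear at long lags close to the direction $\mathbf 1$. For $u\in(0,\infty)^d$, set
$$q_\ell=1/\sinh u_\ell,\qquad \kappa=\sum_\ell\tanh(u_\ell/2)=\sum_\ell\Psi(1,q_\ell). \tag{4}$$
Every positive $(\kappa,q)$ is proportional to exactly one vector of this form, because $c\kappa=\sum_\ell\Psi(1,cq_\ell)$ has exactly one root $c>0$. Let $\nu=d/2-1$ and
$$H(h,u)=-\log\Big(\kappa^{-\nu}\prod_\ell q_\ell^{1/2}\;C(h)\Big).$$
The right side is unchanged when $(\kappa,q)$ is rescaled.

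Put $a_\ell=\mathrm E[\psi_{h_\ell}(q_\ell T)]$ and $a_0=\kappa\mathrm E[T]$. The derivatives of $H$ in $\log q_\ell$ and $\log\kappa$ are $-a_\ell$ and $\nu+a_0$. Scale invariance and the chain rule give
$$\sum_\ell a_\ell=\nu+a_0,\qquad \frac{\partial H}{\partial u_\ell}=a_\ell\coth u_\ell+\frac{\nu+a_0}{\kappa(1+\cosh u_\ell)}. \tag{5}$$
Let $\eta(u)=\kappa^{-1}\sum_\ell u_\ell/(1+\cosh u_\ell)$, which lies in $(0,1]$. Then
$$u\cdot\nabla H(h,u)=B(h,u)+\nu(1+\eta(u)), \tag{6}$$
where the last term does not depend on $h$ and
$$B(h,u)=\sum_\ell a_\ell(u_\ell\coth u_\ell-1)+(1+\eta(u))a_0 .$$

Define $g(x)=x$ for $x\ge1$. For $0<x<1$, let $g(x)$ be $x$, $x^2\log(e/x)$ or $x^2$ according as $d=3$, $d=4$ or $d\ge5$. In each case $g(x)/x$ is nondecreasing. We write $\asymp$ when a ratio stays between two positive constants for all large $n$.

**Lemma 2.** *Fix a vector $y$ of positive integers. There is a scalar $\Lambda=\Lambda(n,y,u)$ such that, as $n\to\infty$ and uniformly in $u\in(0,\infty)^d$,*
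$$\Big|\frac1\Lambda\frac{\partial H}{\partial u_\ell}(ny,u)-y_\ell\Big|\le\frac{(y_{\max}-y_{\min})^2}{2y_{\min}}+o(1)\quad\text{for all }\ell, \tag{7}$$
$$\Lambda\asymp n+1/|u|,\qquad B(ny,u)\asymp g(n|u|). \tag{8}$$

*Proof.* Let $h=ny$, and let $\tau$ be the root of $\kappa=\sum_\ell\Psi(y_\ell/\tau,q_\ell)$. Comparison with (4) gives $y_{\min}\le\tau\le y_{\max}$. Set $\Lambda=(\nu+a_0)/(\kappa\tau)$. We will show that, uniformly in $u$,
$$a_\ell=(1+o(1))\,\Lambda\,\Psi(y_\ell,q_\ell\tau). \tag{9}$$
Given (9), equation (5) shows that $\Lambda^{-1}\partial H/\partial u_\ell$ is $1+o(1)$ times
$$\coth u_\ell\,\Psi(y_\ell,q_\ell\tau)+\frac{\tau}{1+\cosh u_\ell}=\frac{\sqrt{(\tau+sy_\ell)^2+s(\tau-y_\ell)^2}-\tau}{s},\qquad s=\sinh^2u_\ell .$$
For every $s>0$, this lies between $y_\ell$ and $y_\ell+(\tau-y_\ell)^2/(2\tau)$, which proves (7).

If (8) or (9) were not uniform, it would fail along some sequence of pairs $(n,u)$ with $n\to\infty$ and along all of its subsequences. It is therefore enough to treat sequences of the following two kinds.

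*Case 1: $n\kappa\to\infty$.* Let $M=n\kappa\tau$, and let $f$ be the density of $X=\log(T/(n\tau))$. Then
$$(\log f)'(x)=\sum_\ell\psi_{h_\ell}(q_\ell n\tau e^x)-Me^x-\nu .$$
By Lemma 1, the sum decreases in $x$ and equals $(1+o(1))M$ at $x=0$. Fix $\gamma>0$. For some $c>0$, eventually $(\log f)'\ge cM$ on $x\le-\gamma$ and $(\log f)'\le-cM$ on $x\ge\gamma$. Hence
$$f(x)\le\gamma^{-1}e^{-cM(|x|-2\gamma)}\qquad\text{for }|x|\ge2\gamma .$$
Since $\gamma$ is arbitrary, $\mathrm E[e^{|X|}]\to1$. Lemma 1 and (2) now give $a_\ell\sim n\Psi(y_\ell,q_\ell\tau)$ and $a_0\sim M$. Thus $\Lambda\sim n$, and (9) holds.

Also $1/|u|\le1/(2\kappa)=o(n)$. Finally, $a_\ell\asymp n\tanh(u_\ell/2)$ and $a_0\asymp n\kappa$, so
$$B\asymp n\sum_\ell u_\ell\coth u_\ell\tanh(u_\ell/2)\asymp n|u|,$$
because $\coth x\tanh(x/2)\in[1/2,1]$. This proves (8).

*Case 2: $n\kappa$ is bounded.* Now $u\to0$ and $|u|\sim2\kappa\sim\sum_\ell1/q_\ell$. Put
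$$t_0=\sum_\ell\frac{h_\ell^2}{2q_\ell},\qquad w_\ell=\frac{h_\ell^2}{2q_\ell t_0},\qquad \chi_\ell(x)=\frac{x\,\psi_{h_\ell}(q_\ell t_0x)}{w_\ell}.$$
Then $\sum_\ell w_\ell=1$, and $\kappa t_0\asymp(n|u|)^2$ is bounded. We may assume that $\kappa t_0$ converges. As $q_\ell t_0\ge h_\ell^2/2$, Lemma 1 shows that $\chi_\ell(x)\to1$ for each $x>0$ and that eventually $0<\chi_\ell\le2$ everywhere.

Since $\sqrt{2\pi z}\,p_j(z)\to1$ as $z\to\infty$, the density of $X=T/t_0$ is proportional to
$$x^{-d/2}e^{-\kappa t_0x-A(x)},\qquad A(x)=\int_x^\infty\sum_\ell\psi_{h_\ell}(q_\ell t_0s)\,\frac{ds}s. \tag{10}$$
Here $0\le A(x)\le2/x$ and $A(x)\to1/x$. The sum in (10) decreases in $s$ and tends to $2d$ at $s=1/(2d)$. So eventually $e^{-A(x)}\le(2dx)^d$ for $x\le1/(2d)$. The unnormalized density is thus at most a constant times $\min(x^{d/2},x^{-d/2})$, which is integrable against both $1$ and $1/x$.

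By dominated convergence, the ratios $a_\ell/w_\ell=\mathrm E[\chi_\ell(X)/X]$ have a common finite positive limit. By (5), $a_\ell\sim(\nu+a_0)w_\ell$ and $\nu+a_0\asymp1$. Moreover, $\Psi(y_\ell,q_\ell\tau)\sim y_\ell^2/(2q_\ell\tau)$, and the left sides sum to $\kappa\tau$. Therefore $w_\ell\sim\Psi(y_\ell,q_\ell\tau)/(\kappa\tau)$. This gives (9), as well as $\Lambda\asymp1/\kappa\asymp n+1/|u|$.

From (10) and the bounds on $A$,
$$a_0=\kappa t_0\mathrm E[X]\asymp\kappa t_0\int_1^\infty x^{1-d/2}e^{-\kappa t_0x}dx\asymp g(n|u|).$$
The remaining terms of $B$ are $O(|u|^2)=o(g(n|u|))$, so (8) holds. □

### 3.3 The Minimal Stencil

We place the solutions at very different distances from the origin, each near a diagonal of some orthant. Every lag is then almost diagonal, and its small deviation from the diagonal measures one linear functional of $u$. Two further lags determine $|u|$ and the scale of the field.

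**Construction.** Take $m=m_d$ for (i) and $m=m_{d+1}$ for (ii). Products of vectors are coordinatewise.

The functions $1$ and $\sigma_i\sigma_j$ $(i<j)$ on $\{-1,1\}^{m-1}$ are linearly independent. By assigning a suitable point of this cube to each coordinate, we obtain $\sigma^1,\dots,\sigma^{m-1}\in\{-1,1\}^d$ such that $\mathbf 1$ and the products $\sigma^i\sigma^j$ span a space of dimension $\min\{d,1+\binom{m-1}2\}$.

Complete these vectors to a spanning set of $\mathbb R^d$ with $s^1,\dots,s^{m-1}\in\{0,\mathbf e_1,\dots,\mathbf e_d\}$. In (i) we can require $s^1=0$, because $1+\binom{m-1}2+(m-2)=\binom m2\ge d$. In (ii) we can require $s^1=s^2=0$, because $\binom m2-1\ge d$.

For integers $L\ge4$ and $n\ge1$, let $\mathscr S$ consist of
$$x^0=0,\qquad x^j=n\,\sigma^j(L^j\mathbf 1+s^j),\quad j=1,\dots,m-1 .$$
For $0\le i<j<m$, the coordinatewise absolute value of $x^j-x^i$ is $ny^{ij}$, where $y^{ij}=L^j\mathbf 1+L^iz^{ij}$ and
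$$z^{0j}=s^j,\qquad z^{ij}=-\sigma^i\sigma^j+L^{-i}(s^j-\sigma^i\sigma^js^i)\quad(i\ge1).$$
The entries of $z^{ij}$ lie in $[-2,2]$. For $y=y^{ij}$, the fraction on the right of (7) is therefore at most $16L^{i-1}$. By the spanning property, there is $c_0>0$ such that, for all large $L$,
$$\max_{i<j}|v\cdot z^{ij}|\ge c_0|v|\qquad\text{whenever }v\cdot\mathbf 1=0. \tag{11}$$

Let $c_1$ and $C_1$ be lower and upper constants in the estimate (8) of $B$ for $y=\mathbf 1$. Fix $L$ so that (11) holds, $16/L\le c_0/2$ and $L\ge2C_1/c_1$. Since $g(Lx)\ge Lg(x)$, for large $n$ and all $u$ we have
$$B(nL^2\mathbf 1,u)-B(nL\mathbf 1,u)\ge C_1\,g(n|u|). \tag{12}$$

*Proof of the upper bounds in Theorem 1(i) and (ii).* We show that $\mathscr S$ is identifying for all large $n$. Constants and $o(1)$ terms may depend on $d$, $L$ and, in (i), on $\delta$. They do not depend on the hyperparameters.

Suppose that two positive hyperparameters, with coordinates $u$ and $u'$, give the same distribution on $\mathscr S$. Then $H(h,u')-H(h,u)$ has the same value at every lag of $\mathscr S$, including $h=0$. Put
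$$u_t=(1-t)u+tu',\qquad \Delta=|u'|-|u|,\qquad v=|u|u'-|u'|u .$$
Then $v\cdot\mathbf 1=0$ and $u'-u=(\Delta\, u_t+v)/|u_t|$. Define
$$\bar B(h)=\int_0^1\frac{B(h,u_t)}{|u_t|}dt,\qquad V(h)=\int_0^1\frac{v\cdot\nabla H(h,u_t)}{|u_t|}dt,$$
$$G=\int_0^1\frac{g(n|u_t|)}{|u_t|}dt,\qquad \Gamma=\int_0^1\frac{n+1/|u_t|}{|u_t|}dt .$$
Integrating along the segment and using (6), we find that
$$\Delta\,\bar B(h)+V(h)\ \text{ has the same value at every lag }h\text{ of }\mathscr S. \tag{13}$$

We claim that $\mathscr S$ has two lags $h',h''$ with
$$|V(h')|+|V(h'')|\le o(1)\,\Gamma|v|,\qquad \bar B(h'')-\bar B(h')\ge cG, \tag{14}$$
for some $c>0$.

In (ii), take $h'=nL\mathbf 1$ and $h''=nL^2\mathbf 1$. At these lags the right side of (7) is $o(1)$, so the first bound follows from $v\cdot\mathbf 1=0$. The second follows from (12).

In (i), take $h'=0$ and $h''=nL\mathbf 1$. On $\Theta_\delta^+$ we have $q_\ell/\kappa\le1/(2\delta)$, and $\kappa\le d$ in (4). Hence all coordinates of $u$, $u'$ and $u_t$ are at least $\operatorname{arsinh}(2\delta/d)$. At $h=0$, Lemma 1 gives $a_\ell\le1/2$, and (5) then gives $0\le a_0\le1$ and $a_\ell\ge-1/2$. It follows that $\nabla H(0,u_t)=O(1)$ and $B(0,u_t)=O(|u_t|)$, whereas $g(n|u_t|)=n|u_t|$ for large $n$. Thus
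$$|V(0)|\le O(1/n)\,\Gamma|v|,\qquad |\bar B(0)|\le O(1/n)\,G .$$
Applying Lemma 2 at $h''$ completes the proof of (14).

By (13) and (14), $|\Delta|G\le o(1)\Gamma|v|$. By (8), $\bar B(ny^{ij})=O(G)$ for every pair. Comparing $ny^{ij}$ with $h''$ in (13) therefore gives
$$|V(ny^{ij})|\le o(1)\,\Gamma|v|\qquad\text{for all }i<j. \tag{15}$$

Suppose that $v\ne0$, and choose a pair attaining the maximum in (11). By (7),
$$\big|\Lambda^{-1}v\cdot\nabla H(ny^{ij},u_t)-L^i\,v\cdot z^{ij}\big|\le L^i\big(c_0/2+o(1)\big)|v| .$$
So the integrand of $V(ny^{ij})$ has constant sign, and (8) yields $|V(ny^{ij})|\ge c'\Gamma|v|$ with $c'>0$. This contradicts (15) for large $n$.

Hence $v=0$. Then (13) and (14) give $\Delta=0$, and so $u=u'$. The two vectors $(\kappa,q)$ are thus proportional. They are equal because their covariances agree, and $\beta$ is determined by the mean.

Finally, $C(nL\mathbf 1)$ is positive exactly on $\Theta^+$, which proves the last assertion of Theorem 1. □

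### 3.4 An Explicit Row–Column Stencil

The minimal stencil has a large diameter, and our proof gives no explicit value of $n$. About $\sqrt2$ times as many solutions suffice within a very small box.

**Theorem 2** For every $d\ge1$, a stencil of at most $\lceil2\sqrt{d+1}\rceil$ solutions in $\{-1,0,1,2\}^d$ identifies $\Theta^+$.

*Proof.* Let $m=\lceil2\sqrt{d+1}\rceil$. An array with $\lfloor m/2\rfloor$ rows and $\lceil m/2\rceil$ columns has at least $d+1$ cells. Place the $d$ coordinates in distinct cells. For each row, take the vector equal to $-1$ on that row and $1$ elsewhere. For each column, take the vector equal to $2$ on that column and $0$ elsewhere.

Up to signs, the lag between a row vector and a column vector is $\mathbf 1+2\mathbf e_\ell$ if their common cell holds $\ell$, and $\mathbf 1$ if it is empty. The stencil therefore determines
$$R_\ell=\frac{C(\mathbf 1+2\mathbf e_\ell)}{C(\mathbf 1)}=\mathrm E\Big[\frac{I_3(q_\ell T)}{I_1(q_\ell T)}\Big],$$
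where $T$ corresponds to the lag $\mathbf 1$. The function $I_3/I_1$ is strictly increasing, since $\psi_3>\psi_1$ by Lemma 1.

We now use the uniqueness argument for gross substitutes (Arrow et al. 1959). Suppose that $(\kappa,q)$ and $(\kappa',q')$ are not proportional. Among the quotients $\kappa'/\kappa,q_1'/q_1,\dots,q_d'/q_d$, the largest or the smallest is some $q_\ell'/q_\ell$. After exchanging the two vectors if necessary, it is the largest. Rescaling does not change $R_\ell$, so we may assume that $q_\ell'=q_\ell$, $q'\le q$ and $\kappa'\le\kappa$, with at least one strict inequality.

Let $W(t)$ be the ratio of the primed to the unprimed density of $T$. By Lemma 1,
$$t\frac d{dt}\log W(t)=(\kappa-\kappa')t+\sum_{j=1}^d\big(\psi_1(q_j't)-\psi_1(q_jt)\big)>0 .$$
Hence $R_\ell'>R_\ell$. The ratios thus determine $(\kappa,q)$ up to scale, and $C(\mathbf 1)$ determines the scale. □

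Table 1: Solutions per design point. The row–column stencil identifies $\Theta^+$, and the minimal stencil identifies $\Theta^+_\delta$.

| $d$ | full-GMM | slim-GMM | star | row–column | minimal |
|---|---|---|---|---|---|
| 10 | 166 | 41 | 11 | 7 | 5 |
| 100 | 15,151 | 401 | 101 | 21 | 15 |
| 1,000 | 1,501,501 | 4,001 | 1,001 | 64 | 46 |

## 4 CONSISTENCY OF GMM ON THE MINIMAL STENCIL

The identification assumption in Theorem 2 of Song and Dong (2018) can fail. Mark true values by a tilde, and suppose that $\tilde\theta_1=\dots=\tilde\theta_d>0$. Direct substitution shows that their moment functions (16)–(18) also have mean zero at
$$\theta_1=\dots=\theta_d=0,\qquad \beta^2=\tilde\beta^2+\tilde C(\mathbf e_1),\qquad \theta_0^{-1}=\tilde C(0)-\tilde C(\mathbf e_1).$$
This is a second root whenever the bounds on $\beta$ and $\theta_0$ admit it. Theorem 1 gives an estimator for which identification need not be assumed.

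Let $\mathscr S$ be the stencil of Theorem 1(i), and let $x_1,x_2,\dots$ be distinct, deterministic design points. Run $r\ge2$ replications at every solution of each $x_i+\mathscr S$, obtaining sample means $\bar Y$ and sample variances $S^2$. Assume that the simulation errors are centered, have uniformly bounded fourth moments, and are independent of each other and of $\mathbb Y$. For $s,s'\in\mathscr S$, use the moment functions $\bar Y(x_i+s)-\beta$ and
$$\bar Y(x_i+s)\bar Y(x_i+s')-1\{s=s'\}\frac{S^2(x_i+s)}r-\beta^2-C(s-s').$$

**Corollary 1.** *Let $K\subset\Theta_\delta$ be compact, and suppose that the true hyperparameter is a positive point of $K$. Any minimizer over $K$ of the Euclidean norm of the moments averaged over $x_1,\dots,x_k$ is consistent as $k\to\infty$.*

*Proof.* We have $\sum_h|C(h)|=1/\kappa<\infty$. By the Gaussian fourth-moment formula, each averaged moment has variance $O(1/k)$. The data and the hyperparameters enter additively, so convergence in probability is uniform on $K$. The limit is continuous, and by Theorem 1 its only root is the true value. Compactness completes the proof. □

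## 5 SMALL-SAMPLE PERFORMANCE

A small stencil must rely on long lags, at which correlations are weak. To quantify the cost, suppose that we observe $k$ independent copies of $\mathbb Y(\mathscr S)$ without simulation error. This idealizes widely separated design points.

Let $K_d\subset\Theta$ be the set on which $1/(60d)\le\theta_\ell\le1/(30d)$ for $\ell=1,\dots,d$. Let $k^*(m,d)$ be the least $k$ for which some stencil of at most $m$ solutions and some estimator satisfy
$$\Pr\Big\{\max_{1\le\ell\le d}|\log(\widehat\theta_\ell/\theta_\ell)|\le\tfrac14\Big\}\ge\tfrac34\qquad\text{throughout }K_d .$$

**Theorem 3** There is an absolute constant $C_0$ such that, for $m_d\le m<d$,
$$\tfrac14\,m^{4d/m-4}\le k^*(m,d)\le C_0\,d^3(55m)^{8d/(m-1)} .$$
In particular, $\log k^*(m,d)$ is of order $(d/m)\log d$, uniformly over $m_d\le m\le d/2$.

*Proof.* Put $b=1/30$. In the calculations we may take $\theta_0=1$, since the lower bound can fix $\theta_0$ and our estimator uses only correlations. Expanding $1/D$ expresses $C(h)$ as a sum over lattice walks from $0$ to $h$, in which a step along axis $\ell$ has weight $\theta_\ell$.

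*Lower bound.* Let $R=\lfloor2d/m\rfloor$. If $|h|\ge R$, every walk to $h$ contains a prescribed multiset of $R$ steps. At most $(2d)^{j-R}j!/(j-R)!$ walks of length $j$ do so. Summing over $j$ gives
$$0\le C(h)\le R!\,(b/d)^R(1-2b)^{-R-1}\le m^{-R}. \tag{16}$$

Given a stencil, join two solutions if their $\ell_1$ distance is less than $R$, and take a spanning forest of this graph. Its edge vectors form the rows of an integer matrix with $d$ columns. The absolute entries sum to at most
$$(R-1)(m-1)<2d-m-1 .$$
If the columns were distinct up to sign, at most one would have norm zero and at most $m-1$ would have norm one. The sum would then be at least $2d-m-1$. Hence two columns, $\ell$ and $\ell'$, agree up to sign, and $|h_\ell|=|h_{\ell'}|$ for every lag within a component.

Choose a point of $K_d$ with $\theta_\ell=b/d$ and $\theta_{\ell'}=b/(2d)$, and obtain a second point by exchanging these two values. The resulting covariance matrices $\Sigma$ and $\Sigma'$ agree within components. By (16), their other entries differ by at most $m^{-R}$. Their eigenvalues are at least $1/2$, because $D\le2$. The sum of the two Kullback–Leibler divergences for one copy is thus
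$$\tfrac12\operatorname{tr}\big[(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}\big]\le2\|\Sigma-\Sigma'\|_F^2\le2m^{2-2R}.$$
Since $\log2>1/2$, a successful estimator forces the two $k$-sample distributions to have total variation distance at least $1/2$. Pinsker's inequality gives $2km^{2-2R}\ge1/2$, and the lower bound follows.

*Upper bound.* Choose a simple graph with $m-1$ vertices and $d-m+1$ edges whose degrees differ by at most one. This is possible because $d\le\binom m2$. Index the $d$ coordinates by its vertices and edges. Let $A_i$ consist of vertex $i$ and its incident edges, so that $|A_i|\le2d/(m-1)$.

The stencil consists of $0$ and the indicator vectors $\mathbf 1_{A_i}$. Let $\mathscr A$ consist of the sets $A_i$ and, for each edge $ij$, the symmetric difference $A_i\triangle A_j$. Their indicators are $d$ lags of the stencil, up to signs. Each set has size at most $J=\lfloor4d/(m-1)\rfloor$, and $4\le J\le4\sqrt d$.

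For $w\in\mathbb R^d$, write $w(A)=\sum_{\ell\in A}w_\ell$. Then
$$w_{ij}=\tfrac12\big(w(A_i)+w(A_j)-w(A_i\triangle A_j)\big),\qquad w_i=w(A_i)-\sum_{j\sim i}w_{ij}.$$
Summing absolute values gives
$$|w|\le\tfrac92\,d\max_{A\in\mathscr A}|w(A)|. \tag{17}$$

Let $h=\mathbf 1_A$ with $|A|\le J$, allowing $A=\emptyset$. Differentiating $C(h)=\int_0^\infty e^{-t}\prod_\ell I_{h_\ell}(2\theta_\ell t)dt$ gives
$$\frac{\partial\log C(h)}{\partial\log\theta_\ell}=h_\ell+\mathrm E\Big[\frac{Z\,I_{h_\ell+1}(Z)}{I_{h_\ell}(Z)}\Big],\qquad Z=2\theta_\ell T. \tag{18}$$
By (3) and the power series of $I_j$, we have $I_{j+1}(z)/I_j(z)\le\min(1,z/2)$.

The bound by $1$ shows that $T$ has a decreasing likelihood ratio with respect to the gamma distribution of shape $|A|+1$ and rate $1-2b$. Hence
$$\mathrm E[T^2]\le\frac{(J+2)^2}{(1-2b)^2}\le\frac{36d}{(1-2b)^2}.$$
The bound by $z/2$ then places the expectation in (18) between $0$ and $2\theta_\ell^2\mathrm E[T^2]\le9/(98d)$.

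Let $\rho_A=C(\mathbf 1_A)/C(0)$. Each derivative $\partial\log\rho_A/\partial\log\theta_\ell$ is therefore within $9/(98d)$ of $1\{\ell\in A\}$. For two points of $K_d$, put $w_\ell=\log(\theta_\ell'/\theta_\ell)$. Integrating along the segment in logarithmic coordinates and using (17), we obtain
$$\max_{A\in\mathscr A}|\log\rho_A'-\log\rho_A|\ge\Big(\frac29-\frac9{98}\Big)\frac{|w|}d\ge\frac{|w|}{8d}. \tag{19}$$

Counting shortest walks, and using $C(0)\le2$ and $J\ge3d/m$, gives
$$\rho_A\ge\tfrac12J!\,(60d)^{-J}\ge\tfrac12(55m)^{-J}=:\rho_{\min}\qquad\text{on }K_d .$$
Put $\epsilon=\rho_{\min}/(64d)$. By Bernstein's inequality and a union bound, $O(\epsilon^{-2}\log d)$ copies make all $d$ sample correlations accurate to within $\epsilon$ with probability at least $3/4$.

Choose the estimate in $K_d$ that minimizes the largest discrepancy from these sample correlations. On the event above, its correlations are within $2\epsilon$ of the true ones, so their logarithms are within $1/(32d)$. By (19), $\sum_\ell|\log(\widehat\theta_\ell/\theta_\ell)|\le1/4$. □

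## 6 CONCLUSION

For positive conditional correlations with a diagonal dominance margin, $m$ solutions can identify the stationary nearest-neighbor GMRF exactly when $\binom m2\ge d$. Allowing zero correlations raises the minimum to $d+1$. In the setting of Theorem 3, a number of design points polynomial in $d$ suffices exactly when $d/m$ is bounded. The linear growth of slim-GMM is thus the right order for estimation from independent copies of a fixed stencil, although identification needs far fewer solutions.

Two points remain open. We do not know whether the extra solution in Theorem 1(ii) is ever needed when $d$ is triangular. Also, as $d/m\to\infty$, Theorem 3 locates the coefficient of $(d/m)\log m$ in $\log k^*$ only between 4 and 8.
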